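# The marginal law of Ornstein-Uhlenbeck normalized random measures by one substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Griffin's theorem that an Ornstein-Uhlenbeck normalized random measure has a prescribed normalized random measure as its law at every time. One substitution shows that the decayed jumps, with their locations, already form the Poisson process which defines the static prior. No theory of Lévy processes is used. The driving jump measure may be any σ-finite measure for which the static prior exists, and the centring distribution is arbitrary. The original statement uses one symbol for three functions which must be kept apart, and the theorem is proved with that notation corrected. The substitution itself is classical in the study of shot noise.

## 1 Introduction

A time-varying mixture model has densities $f(y|t)=\int k(y|\theta)\,dG_t(\theta)$, and so needs a prior for a family of distributions $\{G_t\}$. Such a prior is easier to interpret if each $G_t$ has a familiar law. Griffin (2007, 2011) achieves this by letting atoms arrive in a Poisson process, shrinking their masses exponentially and normalizing. His main theorem says that every $G_t$ is then a given normalized random measure (NRM), for example a Dirichlet process. All comments below on his notation, numbering and proof refer to the 2007 version.

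Griffin's proof fixes a set $B$ and thins the atoms to those located in $B$. He recognizes their total mass, through the representation of Ferguson and Klass (1972), as an Ornstein-Uhlenbeck (OU) process, and quotes its stationary law from Barndorff-Nielsen and Shephard (2001). The substance of the theorem lies in that quoted law, which is usually derived from the Lévy-Khintchine formula (Sato 1999, Section 17). The argument also treats one set at a time, so independence over disjoint sets must be added before normalizing.

The closest other work concerns series representations. When finitely many jumps arrive per unit time, the unnormalized measure at a fixed time is the series of Bondesson (1982). Campbell *et al* (2019, Theorem 3.1) prove that representation by an induction based on Banjevic *et al* (2002). The finiteness assumption excludes the inverse Gaussian example. Rosiński (2001) obtains general series representations by mapping Poisson processes. Operations on Poisson processes are also used to build dependent priors by Rao and Teh (2009) and Lin *et al* (2010), and are reviewed by Foti and Williamson (2012).

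This note follows the individual atoms instead of their sums. The proof needs only the definition of a Poisson process, the identity $\lambda\,d\tau=dx/x$ and Tonelli's theorem. It has no stochastic integral, transform, thinning step, ordering of the jumps or induction, and it treats finite and infinite arrival rates together. The idea of mapping the points belongs to Kingman (1993, Section 2.3) and the shot noise literature just cited. The saving over the OU and inductive proofs comes from applying that idea directly to the whole random measure. Compared with the classical shot noise calculation, the proof is a streamlining, and I do not claim a new principle.

Section 2 fixes the notation, Section 3 states the theorem and its special cases, and Section 4 discusses an extension. The proofs are in the Appendix.

## 2 Background

### 2.1 Normalized random measures

A countable random family of points is a *Poisson process with intensity* $\mu$ if two conditions hold. The number of points in each measurable set $A$, counted with multiplicity, is Poisson with mean $\mu(A)$. The numbers in disjoint sets are independent. A Poisson variable with infinite mean is taken to be infinite.

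Let $H$ be a probability measure on a measurable space $\mathcal S$, and let $(X_i,\theta_i)$ be a Poisson process on $(0,\infty)\times\mathcal S$ with intensity $u(x)\,dx\,H(d\theta)$. If $0<\sum_i X_i<\infty$ almost surely, the homogeneous NRM with Lévy density $u$ is said to *exist*, and it is defined as

$$G=\frac{\sum_i X_i\,\delta_{\theta_i}}{\sum_i X_i}\tag{1}$$

(Kingman 1975, James *et al* 2005). We index it by the function $W^+(x)=xu(x)$. Thus $\mathrm{NRM}(W^+,H)$ denotes (1) when the intensity is

$$\frac{W^+(x)}{x}\,dx\,H(d\theta).\tag{2}$$

### 2.2 The driving jumps

The time-varying process is driven by a σ-finite measure $w$ on $(0,\infty)$, which describes the sizes of jumps on arrival. As in Griffin's Section 2.2, it is matched to the desired NRM by

$$w([x,\infty))=W^+(x)=xu(x).\tag{3}$$

Here (3) is only a choice of parameters. That this choice gives the desired marginal law is what has to be proved.

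**Example 1: Gamma.** If $u(x)=Mx^{-1}e^{-x}$ with $M>0$, then $W^+(x)=Me^{-x}$ and $w(dJ)=Me^{-J}dJ$.

**Example 2: Generalized gamma.** Let $b>0$, $0\le a<1$ and $c\ge0$, with $a+c>0$. If $u(x)=bx^{-1-a}e^{-cx}$, then

$$W^+(x)=bx^{-a}e^{-cx},\qquad w(dJ)=b\,(a+cJ)\,J^{-1-a}e^{-cJ}\,dJ.$$

## 3 The OUNRM processes

**Definition 1** Let $\lambda>0$, let $w$ be a σ-finite measure on $(0,\infty)$ with tail $W^+(x)=w([x,\infty))$, and let $(\tau_i,J_i,\theta_i)$ be a Poisson process on $\mathbb R\times(0,\infty)\times\mathcal S$ with intensity $\lambda\,d\tau\,w(dJ)\,H(d\theta)$. Put

$$X_i(t)=J_ie^{-\lambda(t-\tau_i)},\qquad G_t^*=\sum_{i:\,\tau_i\le t}X_i(t)\,\delta_{\theta_i},\qquad G_t=\frac{G_t^*}{G_t^*(\mathcal S)},$$

where $G_t$ is defined when $0<G_t^*(\mathcal S)<\infty$. The family $\{G_t\}_{t\in\mathbb R}$ is called an $\mathrm{OUNRM}(W^+,H,\lambda)$ process.

**Theorem 1** *For every $t\in\mathbb R$, the pairs $(X_i(t),\theta_i)$ with $\tau_i\le t$ form a Poisson process with intensity (2). Consequently $G_t$ is almost surely defined if and only if $\mathrm{NRM}(W^+,H)$ exists, and in that case $G_t$ follows $\mathrm{NRM}(W^+,H)$.*

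The reason is that a decaying jump spends time $dx/(\lambda x)$ in the size interval $dx$ if it starts above $x$, and no time there otherwise. Jumps which start above $x$ arrive at rate $\lambda W^+(x)$. The product of these two quantities is $W^+(x)\,dx/x$. Appendix A.1 makes this exact.

**Notation in the original statement.** Griffin derives (3), but then prints $W^+$ as the jump intensity both of the static NRM, in place of $u$, and of the driving process, in place of $w$.

The first of these cannot be meant literally. The tail of the Lévy measure of a subordinator satisfies $\int_0^1W^+(x)\,dx<\infty$. A Poisson process with intensity $W^+(x)\,dx$ is therefore either empty with positive probability or has infinitely many points above 1. In neither case can it be normalized almost surely.

The second can be taken literally, and Theorem 1 covers that reading too, since $w$ is arbitrary. Driving the process by the measure $W^+(J)\,dJ$ gives the marginal Lévy density

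$$\frac1x\int_x^\infty W^+(y)\,dy.\tag{4}$$

In Example 1 this is again $W^+(x)/x$, so the two readings coincide. In general (4) differs from $W^+(x)/x$, and the driving measure should be chosen by (3).

The next statement is not needed for Theorem 1. It recovers the usual logarithmic moment condition for OU processes (Sato 1999, Section 17).

**Result 1** *With $W^+$ the tail of $w$, the prior $\mathrm{NRM}(W^+,H)$ exists if and only if $0<\int\log(1+J)\,w(dJ)<\infty$. In that case, almost surely, $G_t$ is defined for all real $t$ simultaneously.*

### 3.1 The OUDP process

The $\mathrm{OUDP}(M,H,\lambda)$ process is the case $w(dJ)=Me^{-J}dJ$ of Definition 1, exactly as in Griffin's Definition 2. Theorem 1 gives the Lévy density $Mx^{-1}e^{-x}$. The NRM with this density is the normalized gamma process, which is Ferguson's (1973, Section 4) construction of the Dirichlet process.

**Corollary 1** *For $M,\lambda>0$ and every $t$, the value $G_t$ of an $\mathrm{OUDP}(M,H,\lambda)$ process is a Dirichlet process with parameter measure $MH$.*

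### 3.2 Other marginal processes

Suppose that an NRM exists and that $xu(x)$ is non-increasing. Then $xu(x)\to0$ as $x\to\infty$, since otherwise infinitely many jumps would exceed 1. The left-continuous version of $xu(x)$ is thus the tail of a σ-finite measure $w$. Theorem 1 then gives a time-varying version of this NRM for every $\lambda>0$.

Example 2 contains Griffin's two remaining marginal laws. The choice $c=1$ gives the Lévy density behind his Definition 3. The choice $a=1/2$, $b=\delta/\sqrt{2\pi}$, $c=\gamma^2/2$ gives the normalized inverse Gaussian process of his Definition 4.

In the inverse Gaussian case the distinction between $w$ and $W^+$ matters. For $\gamma>0$, the density (4) has order $x^{-1}$ at the origin, whereas the inverse Gaussian Lévy density has order $x^{-3/2}$.

## 4 Discussion

The decay rate cancels in the proof before any other variable is integrated. The same proof therefore covers mixtures of decay rates, which Griffin suggests as an extension following Barndorff-Nielsen (2000).

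Give each jump its own rate $\lambda_i$, and let $(\tau_i,J_i,\theta_i,\lambda_i)$ have intensity $\lambda\,d\tau\,w(dJ)\,H(d\theta)\,\pi(d\lambda)$, where $\pi$ is a probability measure on $(0,\infty)$. Equation (5) below acquires an outer integral against $\pi$, and its integrand does not depend on $\lambda$. The conclusion of Theorem 1 is unchanged, so the distribution of decay rates can be chosen without affecting the marginal prior.

## A Proofs

### A.1 Proof of theorem 1

Fix $t$. The number of pairs $(X_i(t),\theta_i)$, $\tau_i\le t$, in a measurable set $A\subset(0,\infty)\times\mathcal S$ is the number of original points in

$$A_t=\{(\tau,J,\theta):\ \tau\le t,\ (Je^{-\lambda(t-\tau)},\theta)\in A\}.$$

Disjoint sets $A$ give disjoint sets $A_t$, so their counts are independent Poisson variables. It remains to find the means.

For fixed $J$, the substitution $x=Je^{-\lambda(t-\tau)}$ maps $(-\infty,t]$ bijectively onto $(0,J]$, and $\lambda\,d\tau=dx/x$. By Tonelli's theorem, the mean count is

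$$\int_{A_t}\lambda\,d\tau\,w(dJ)\,H(d\theta)=\int_A\left(\int \mathbf I(x\le J)\,w(dJ)\right)\frac{dx}{x}\,H(d\theta)=\int_A\frac{W^+(x)}{x}\,dx\,H(d\theta).\tag{5}$$

The pairs therefore form a Poisson process with intensity (2), and $G_t$ is precisely the ratio (1) built from that process. ∎

### A.2 Proof of result 1

Campbell's theorem (Kingman 1993, Section 3.2) states that the points of a Poisson process on $(0,\infty)$ with intensity $u(x)\,dx$ have an almost surely finite sum if and only if $\int\min(1,x)\,u(x)\,dx<\infty$. By (3) and Tonelli's theorem, this integral equals

$$\int\!\!\int_0^J\min(1,x)\,\frac{dx}{x}\,w(dJ)=\int\big[\min(1,J)+\log\max(1,J)\big]\,w(dJ).$$

The last integrand lies between two positive constant multiples of $\log(1+J)$. This gives the condition for finiteness.

If $w=0$, the sum is zero. Otherwise $W^+$ is bounded below by a positive constant near the origin, so $\int u(x)\,dx=\infty$ and the sum is almost surely positive. This proves the criterion.

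When the criterion holds, Theorem 1 shows that, almost surely, $0<G_n^*(\mathcal S)<\infty$ for every integer $n$. The function

$$t\mapsto e^{\lambda t}G_t^*(\mathcal S)=\sum_{i:\,\tau_i\le t}J_ie^{\lambda\tau_i}$$

is non-decreasing, so on the same event it is positive and finite for every real $t$. ∎
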